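# Sharp Convergence Rates for the Piecewise Linear Approximation of the ROF Model on Lipschitz Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** Lai and Matamba Messi approximated the minimizer of the Rudin–Osher–Fatemi (ROF) model on the unit square by a linear spline on a uniform triangulation of mesh size $h$. They showed convergence for images in $\mathrm{Lip}(\alpha,L^2)$, $0<\alpha\le1$. We determine the exact rate. For a fixed regularization parameter, the worst $L^2$ error over a sufficiently large ball of this space has order $h^{(1+2\alpha)/(5+2\alpha)}$ if $\alpha\le1/2$, and order $h^{\alpha/(1+\alpha)}$ if $\alpha\ge1/2$. These exponents are at least twice the exponent $\alpha/(2+2\alpha)$ known for related schemes. We also find the exact exponent for $\mathrm{Lip}(\alpha,L^p)$ with $2<p\le\infty$; for Hölder continuous images it is $(1+\alpha)/(3+\alpha)$. The lower bounds come from explicit images, among them Cantor staircases.

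## 1 Introduction

The denoising model of Rudin, Osher and Fatemi [13] replaces an image $f$ on $\Omega=(0,1)^2$ by the minimizer $u_f\in BV(\Omega)$ of

$$E(v)=|Dv|(\Omega)+\frac1{2\lambda}\int_\Omega(v-f)^2\,dx,\qquad\lambda>0.\tag{1.1}$$

Lai and Matamba Messi [10] discretized (1.1) so that the discrete total variation equals the total variation of a linear spline. They showed that the resulting spline $u_h$ converges to $u_f$ in $L^2$ when $f\in\mathrm{Lip}(\alpha,L^2(\Omega))$. Their bound contains an unquantified mollification error and gives no rate. The journal version [11] treats bounded images in the same class.

Rates are known for related methods. Wang and Lucier [14] obtained the $L^2$ error bound $O(h^{\alpha/(2+2\alpha)})$ for finite difference schemes with data in $\mathrm{Lip}(\alpha,L^2)$, and Bartels [2] adapted their argument to linear finite elements. Bartels, Nochetto and Salgado [4] proved the rate $h^{1/4}$ for bounded data. The rate $h^{1/2}$ is available for Crouzeix–Raviart elements under regularity assumptions on a dual solution [3, 8]. Domínguez and Milman [9] study discrete-to-continuous rates through $K$-functionals.

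The closest lower bound is due to Caillaud and Chambolle [7]. In a simplified setting with a single diagonal edge, they showed that the energy error of the standard isotropic difference scheme has order $h^{2/3}$. We know of no earlier result that identifies the rate on the classes $\mathrm{Lip}(\alpha,L^2)$.

For $0<\alpha\le1$ and $2\le p\le\infty$, with $p'$ the conjugate exponent, put

$$\beta=\begin{cases}1+(\alpha-1/p),&\alpha\le1/p,\\ 1+p'(\alpha-1/p),&\alpha\ge1/p,\end{cases}\qquad\qquad\kappa=\frac{\beta}{2+\beta}.\tag{1.2}$$

For the classes considered in [10], where $p=2$, this reads

$$\kappa=\frac{1+2\alpha}{5+2\alpha}\quad(\alpha\le\tfrac12),\qquad\qquad\kappa=\frac{\alpha}{1+\alpha}\quad(\alpha\ge\tfrac12).$$

We prove the following for the scheme of [10] with $\lambda$ fixed.

**(1)** The error is $O(h^\kappa)$, uniformly on bounded subsets of $\mathrm{Lip}(\alpha,L^p)$ (Theorem 1).

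**(2)** If $1/p\le\alpha<1$, one bounded image has error of exact order $h^\kappa$ on all fine meshes. If $\alpha=1$, this order is attained by images depending on $h$, and by one image up to a logarithmic factor (Theorem 2).

**(3)** If $\alpha<1/p$, the order $h^\kappa$ is attained on every fine mesh by an image depending on $h$, and by one image along a sequence of meshes (Theorem 3).

**(4)** Consequently, the worst error over any sufficiently large ball of $\mathrm{Lip}(\alpha,L^p)$ has exact order $h^\kappa$ (Corollary 1).

The upper bound follows the plan of [14]: reflect, mollify, then interpolate. The gain has two sources. At mollification width $\epsilon$, interpolation increases the total variation by only $O(h^2/\epsilon^2)$, a cost that appears for a single edge in [7]. Moreover, mollification changes the fidelity term by a product of two moduli of continuity. For the lower bounds, we show that a spline of nearly minimal energy cannot follow features thinner than $h^{2/(2+\beta)}$ that run in a direction absent from the mesh.

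## 2 Preliminaries and Notations

### 2.1 Basic notations

We write $J(v)=|Dv|(\Omega)$ and $\tau_yv=v(\cdot+y)$, and $\langle\cdot,\cdot\rangle$ denotes the $L^2$ inner product. Standard facts about $BV$ functions are taken from [1]. Let

$$\omega_p(f,t)=\sup_{|y|\le t}\|\tau_yf-f\|_{L^p(\Omega\cap(\Omega-y))},\qquad\|f\|_{\alpha,p}=\|f\|_p+\sup_{t>0}t^{-\alpha}\omega_p(f,t).$$

The space $\mathrm{Lip}(\alpha,L^p)$ consists of the functions for which this norm is finite.

Throughout, $\|f\|_{\alpha,p}\le R$. Unless stated otherwise, positive constants $c,C$ depend only on $\lambda,\alpha,p,R$. From (1.2) we have $1/2<\beta\le2$ and

$$\min(1,\alpha+1/p')=\min(1,\beta)\ge2\kappa.\tag{2.1}$$

By convexity (see [10, Lemma 7]), every $v\in BV(\Omega)$ satisfies

$$\lambda\big(J(v)-J(u_f)\big)\ge\langle f-u_f,v-u_f\rangle,\tag{2.2}$$

$$\|v-u_f\|_2^2\le2\lambda\big(E(v)-E(u_f)\big).\tag{2.3}$$

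### 2.2 The discrete ROF functional

Let $h=1/(N-1)$ with $N\ge2$. The vertices $x_{ij}=((i-1)h,(j-1)h)$, $1\le i,j\le N$, divide $\Omega$ into square cells $K_{ij}$, $1\le i,j<N$. Each cell is cut along its diagonal of direction $(1,-1)$. We denote by $\mathcal S_h$ the space of continuous piecewise linear functions on this triangulation, and by $P_h$ the nodal interpolation operator.

Let $\Omega_{ij}=\Omega\cap(x_{ij}+(-h/2,h/2)^2)$. For $v\in\mathcal S_h$, the function $C_hv$ equals $v_{ij}=v(x_{ij})$ on $\Omega_{ij}$. The discrete solution $u_h\in\mathcal S_h$ is the minimizer of

$$E_h(v)=J(v)+\frac1{2\lambda}\sum_{i,j}m_{ij}(v_{ij}-f_{ij})^2,\qquad f_{ij}=\frac1{m_{ij}}\int_{\Omega_{ij}}f\,dx.\tag{2.4}$$

With $m_{ij}=h^2$, it is the spline $P_hz_{f,h}$ of [10]. We allow any weights with $|\Omega_{ij}|\le m_{ij}\le h^2$, so the choice $m_{ij}=|\Omega_{ij}|$ is covered too. Comparison with the zero function gives

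$$J(u_f)+\|u_f\|_2+J(u_h)+\|C_hu_h\|_2\le C.\tag{2.5}$$

### 2.3 Periodic extension

Let $\tilde v$ be the extension of $v$ that is even and $2$-periodic in each variable. We regard it as a function on $\mathbb T=\mathbb R^2/(2\mathbb Z)^2$. Traces match across the reflection lines, so $|D\tilde v|(\mathbb T)=4J(v)$.

**Lemma 1** *We have $\|\tau_y\tilde f-\tilde f\|_{L^p(\mathbb T)}\le C|y|^\alpha$ for all $y$. Moreover, $\|f\|_q\le C$ for $q=2+\alpha$.*

*Proof* It suffices to consider $y=(t,0)$ with $0<t<1$. Let $p<\infty$. Pairs of points in the same copy of $\Omega$ contribute at most $4\omega_p(f,t)^p$ to the $p$-th power of the norm. The other pairs contribute four integrals of the form

$$\int_0^1\!\!\int_0^t|f(s,x_2)-f(t-s,x_2)|^p\,ds\,dx_2.$$

Insert the mean of $f(\cdot,x_2)$ over $(0,t)$ and apply Jensen's inequality. Each integral is then at most $2^{p+1}\omega_p(f,t)^p$. The case $p=\infty$ follows by passing to the limit.

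In particular, the $k$-th dyadic Fourier block of $\tilde f$ has $L^2$ norm at most $C2^{-k\alpha}$. By Bernstein's inequality, its $L^q$ norm is at most $C2^{k(1-2/q-\alpha)}$. These bounds are summable because $1-2/q<\alpha$. □

## 3 Properties of the two minimizers

### 3.1 The continuous model

The boundedness and the $L^p$ contraction used in the next proof are known; see [6] and [5], respectively. We include the short arguments.

**Lemma 2** *We have $\|u_f\|_\infty\le C$. Moreover, the differences $d_y=\tau_y\tilde u_f-\tilde u_f$ and $e_y=\tau_y\tilde f-\tilde f$ satisfy, on $\mathbb T$,*

$$\|d_y\|_2^2+|\langle d_y,e_y\rangle|\le C|y|^\beta.\tag{3.1}$$

*Proof* For $k>0$, put $w=(u_f-k)_+$ and $A=\{u_f>k\}$. The coarea formula gives $J(u_f)=J(u_f-w)+J(w)$. Hence (2.2) with $v=u_f-w$ yields

$$\lambda J(w)\le\langle f,w\rangle\le\|f\|_q\,|A|^{1/2-1/q}\,\|w\|_2.$$

By (2.5), $|A|\le Ck^{-2}$. Once $|A|\le1/2$, the Sobolev–Poincaré inequality gives $\|w\|_2\le CJ(w)$. Thus $w=0$ when $k$ exceeds a suitable constant. The same argument applies to $-u_f$.

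The function $u_1=\tilde u_f$ minimizes the ROF functional on $\mathbb T$ with datum $\tilde f$. Indeed, the energy of any competitor is at least the sum of its energies on the four copies of $\Omega$. Therefore $u_2=\tau_yu_1$ is the minimizer for the datum $\tau_y\tilde f$.

Let $T\in C^1(\mathbb R)$ satisfy $0\le T'\le1$. Then

$$|D(u_1+T(d_y))|(\mathbb T)+|D(u_2-T(d_y))|(\mathbb T)\le|Du_1|(\mathbb T)+|Du_2|(\mathbb T).$$

For smooth functions this holds because the two new gradients are complementary convex combinations of $\nabla u_1$ and $\nabla u_2$. The general case follows by mollification and lower semicontinuity.

Adding the analogues of (2.2) for $u_1$ and $u_2$ gives $\langle d_y,T(d_y)\rangle\le\langle e_y,T(d_y)\rangle$. Since $d_y$ is bounded, we may take $T(s)$ to be a small multiple of $|s|^{p-2}s$ on its range. Passing to the limit if $p=\infty$, we obtain

$$\|d_y\|_p\le\|e_y\|_p\le C|y|^\alpha.$$

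We also have $\|d_y\|_1\le C|y|$ and $\|d_y\|_\infty\le C$. Now use the interpolation inequalities

$$\|d_y\|_{p'}\le\|d_y\|_1^{1/p'}\|d_y\|_\infty^{1/p}\quad\text{if }\alpha\le1/p,\qquad\|d_y\|_{p'}\le\|d_y\|_1^{2-p'}\|d_y\|_p^{p'-1}\quad\text{if }\alpha\ge1/p.$$

In both cases $\|d_y\|_{p'}\le C|y|^{\beta-\alpha}$, and Hölder's inequality gives (3.1). □

### 3.2 The discrete model

Truncation does not split the total variation additively within $\mathcal S_h$. We therefore bound $u_h$ by Moser's iteration [12].

**Lemma 3** *We have $\|u_h\|_\infty\le C$ for every $h$.*

*Proof* Let $r\ge1$ and $\Psi(s)=|s|^{r-1}s$, and put $\psi=P_h\Psi(u_h)$. We claim that on every triangle where $\nabla u_h\ne0$,

$$\frac{\nabla u_h\cdot\nabla\psi}{|\nabla u_h|}\ge\frac cr|\nabla\psi|.\tag{3.2}$$

Let $s$ be the value of $u_h$ at the right-angle vertex. Let $s+a_1$ and $s+a_2$ be its other two values, with $|a_1|\ge|a_2|$. Put $A_i=|\Psi(s+a_i)-\Psi(s)|$. Then $|\nabla\psi|\le(A_1+A_2)/h$, while the left side of (3.2) equals

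$$\frac{|a_1|A_1+|a_2|A_2}{h\sqrt{a_1^2+a_2^2}}\ge\frac1{\sqrt2\,h}\Big(A_1+\frac{|a_2|}{|a_1|}A_2\Big).$$

This proves (3.2) if $|a_2|\ge|a_1|/r$. Otherwise, let $M=\max(|s|,|s+a_1|)\ge|a_1|/2$. Then $A_1\ge\frac12|a_1|M^{r-1}$, and

$$A_2\le r|a_2|(|s|+|a_2|)^{r-1}\le|a_1|M^{r-1}(1+2/r)^{r-1}\le2e^2A_1.$$

So (3.2) holds in this case too.

Since $\nabla\psi=0$ wherever $\nabla u_h=0$, the function $t\mapsto E_h(u_h+t\psi)$ is differentiable at $0$, and its derivative vanishes there. Using (3.2) and $(u_h)_{ij}\psi_{ij}\ge0$, we get

$$\frac{c\lambda}rJ(\psi)\le\langle f,C_h\psi\rangle\le\|f\|_q\|C_h\psi\|_{q'}.$$

The norms of $\psi$ and $C_h\psi$ in $L^1$ and in $L^2$ are equivalent, uniformly in $h$. Hence the Sobolev inequality $\|\psi\|_2\le C(J(\psi)+\|\psi\|_1)$ gives $\|C_h\psi\|_2\le Cr\|C_h\psi\|_{q'}$. In other words,

$$\|C_hu_h\|_{2r}\le(Cr)^{1/r}\|C_hu_h\|_{q'r}.$$

Take $r=(2/q')^k$ for $k=1,2,\dots$ in turn. Since $q'<2$, the product of the constants converges, and (2.5) completes the proof. □

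**Lemma 4** *If $v\in\mathcal S_h$ and $\|v\|_\infty+J(v)\le L$, then*

$$E(u_h)\le E(v)+C_L\,h^{\min(1,\beta)},\tag{3.3}$$

*where $C_L$ depends also on $L$.*

*Proof* Put $g=C_hv-v$. Up to a constant independent of $v$,

$$E_h(v)-E(v)=\frac1{2\lambda}\Big(\sum m_{ij}v_{ij}^2-\|v\|_2^2\Big)-\frac1\lambda\langle f,g\rangle.\tag{3.4}$$

We show that the right side is $O(h+h^{\alpha+1/p'})$. By (2.5) and Lemma 3, the same bound then holds with $u_h$ in place of $v$. The inequality $E_h(u_h)\le E_h(v)$ and (2.1) then give (3.3).

We have $\|g\|_1\le ChL$ and $\|g\|_\infty\le2L$. Also, $m_{ij}=|\Omega_{ij}|$ except at the $O(1/h)$ boundary vertices. Thus the first term of (3.4) is $O(h)$.

Let $\bar f$ equal the mean $F_{ij}$ of $f$ on each cell $K_{ij}$. Jensen's inequality gives $\|f-\bar f\|_p\le Ch^\alpha$. Hence $\langle f-\bar f,g\rangle=O(h^{\alpha+1/p'})$.

It remains to treat $\langle\bar f,g\rangle$. With $d_{ij}=v_{i+1,j}-v_{ij}$, direct integration gives $\int_{K_{ij}}g=\frac{h^2}{12}(d_{i,j+1}-d_{ij})$. Summing by parts in $j$, we find

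$$12\langle\bar f,g\rangle=h^2\sum_{i=1}^{N-1}\Big(F_{i,N-1}d_{iN}-F_{i1}d_{i1}-\sum_{j=2}^{N-1}(F_{ij}-F_{i,j-1})d_{ij}\Big).$$

In the $\ell^p$ norm with weights $h^2$, the differences of neighboring $F_{ij}$ have norm at most $\omega_p(f,h)$. Furthermore, $\sum h^2|d_{ij}|\le ChL$ and $|d_{ij}|\le2L$. By Hölder's inequality, the double sum is $O(h^{\alpha+1/p'})$.

For the bottom row, a second summation by parts gives

$$h^2\sum_{i=1}^{N-1}F_{i1}d_{i1}=h^2(F_{N-1,1}v_{N1}-F_{11}v_{11})-h^2\sum_{i=2}^{N-1}(F_{i1}-F_{i-1,1})v_{i1}.$$

The first term is $O(h)$, since $h|F_{ij}|\le\|f\|_2$. The second is at most $\omega_p(f,h)L(Nh^2)^{1/p'}=O(h^{\alpha+1/p'})$ in absolute value. The top row is treated in the same way. □

## 4 An upper bound for the error

Fix a radial function $\eta\ge0$ in $C_c^\infty(B(0,1))$ with $\int\eta^2=1$. Put $\rho_\epsilon=\epsilon^{-2}\eta(\cdot/\epsilon)^2$ and $w_\epsilon=\rho_\epsilon*\tilde w$.

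**Lemma 5** *Let $w\in BV(\Omega)\cap L^\infty(\Omega)$ and $h\le\epsilon\le1$. Then $v=P_hw_\epsilon$ satisfies $\|v\|_\infty\le\|w\|_\infty$ and*

$$\|v-w_\epsilon\|_\infty\le C\frac{h^2}{\epsilon^2}\|w\|_\infty,\qquad J(v)\le\Big(1+C\frac{h^2}{\epsilon^2}\Big)J(w),\tag{4.1}$$

*with an absolute constant $C$.*

*Proof* The uniform bounds are standard, since $|D^2w_\epsilon|\le C\epsilon^{-2}\|w\|_\infty$.

Let $\mu=|D\tilde w|$ and $M=\rho_\epsilon*\mu$. By reflection symmetry, $\int_\Omega M=J(w)$. For a cell $K$ with center $x_K$, put $\mu_K=\epsilon^{-2}\mu(B(x_K,2\epsilon))$. Then

$$\sum_Kh^2\mu_K\le CJ(w),\qquad|D^3w_\epsilon|+|D^2M|\le C\epsilon^{-2}\mu_K\quad\text{on }K.\tag{4.2}$$

By Taylor's formula, the gradients of $v$ on the two triangles of $K$ are

$$\mathbf g\pm\mathbf e+O(h^2\epsilon^{-2}\mu_K),\qquad\mathbf g=\nabla w_\epsilon(x_K),\qquad\mathbf e=\tfrac h2\,\partial_1\partial_2w_\epsilon(x_K)\,(1,1).$$

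Clearly $|\mathbf g|\le M(x_K)$. Since $|\nabla\rho_\epsilon|\le C\epsilon^{-2}\sqrt{\rho_\epsilon}$, the Cauchy–Schwarz inequality gives $|\mathbf e|^2\le Ch^2\epsilon^{-2}M(x_K)\mu_K$. Therefore

$$\tfrac12\big(|\mathbf g+\mathbf e|+|\mathbf g-\mathbf e|\big)\le\sqrt{|\mathbf g|^2+|\mathbf e|^2}\le M(x_K)+Ch^2\epsilon^{-2}\mu_K.$$

The midpoint rule and (4.2) now give

$$\int_K|\nabla v|\le\int_KM+Ch^4\epsilon^{-2}\mu_K.$$

Summing over $K$ proves (4.1). □

**Theorem 1** *Let $0<\alpha\le1$, $2\le p\le\infty$ and $\|f\|_{\alpha,p}\le R$. Then, for every $h$,*

$$\frac1{2\lambda}\|u_h-u_f\|_2^2\le E(u_h)-E(u_f)\le Ch^{2\kappa}.\tag{4.3}$$

*Proof* The first inequality is (2.3). Write $u=u_f$, let $h\le\epsilon\le1$, and put $v=P_hu_\epsilon$. By Lemmas 2 and 5,

$$E(v)-E(u)\le C\frac{h^2}{\epsilon^2}+\frac1{2\lambda}\|u_\epsilon-u\|_2^2+\frac1\lambda\langle u_\epsilon-u,u-f\rangle.$$

By symmetry, the last two integrals are one quarter of the corresponding integrals over $\mathbb T$. From (3.1) we get $\|u_\epsilon-u\|_2^2\le C\epsilon^\beta$. Since $\rho_\epsilon$ is even,

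$$\langle u_\epsilon-\tilde u,\tilde u-\tilde f\rangle_{L^2(\mathbb T)}=-\frac12\int\rho_\epsilon(y)\,\langle d_y,d_y-e_y\rangle\,dy\le C\epsilon^\beta.$$

Lemma 4 now yields

$$E(u_h)-E(u)\le C\big(h^2\epsilon^{-2}+\epsilon^\beta+h^{\min(1,\beta)}\big).$$

Choose $\epsilon=h^{2/(2+\beta)}$ and use (2.1). □

## 5 Lower bounds for the error

### 5.1 Images with a known minimizer

Let $\mathbf t=(1,1)/\sqrt2$, $\nu=(1,-1)/\sqrt2$ and $x_0=(\frac12,\frac12)$. No edge of the mesh is parallel to $\mathbf t$.

Fix a smooth simple closed curve in $\Omega$ that contains a segment of direction $\mathbf t$ centered at $x_0$, and let $\Phi$ be the signed distance to it. Choose the sign and a small $b>0$ so that:

- the tube $\{|\Phi|\le5b\}$ lies in $\Omega$, and $\Phi$ is smooth on it;
- $\Phi(x_0+s\nu+t\mathbf t)=s$ for $|s|,|t|\le3b$.

Write $\Sigma_r=\{x_0+s\nu+t\mathbf t:|s|,|t|<r\}$. Fix $\zeta\in C_c^\infty(-4b,4b)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-3b,3b]$.

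Our images are built from two functions of one variable:

- a nondecreasing profile $\phi:\mathbb R\to[0,1]$, whose derivative is supported in $[-b,b]$;
- a function $W\in H^1(\mathbb R)$ with $0\le W\le1$, which is supported in $[-b,b]$ and vanishes on the support of $D\phi$.

Set

$$u=\phi(\Phi),\qquad\xi_0=\zeta(\Phi)\nabla\Phi,\qquad\xi=\xi_0-W(\Phi)\nabla\Phi,\qquad f=u-\lambda\operatorname{div}\xi.\tag{5.1}$$

The coarea formula gives $J(u)\le C$.

**Lemma 6** *For the image (5.1) we have $u_f=u$. Moreover, for every $v\in BV(\Omega)$,*

$$E(v)-E(u)=\mathcal G(v)+\frac1{2\lambda}\|v-u\|_2^2,\qquad\mathcal G(v):=J(v)-\int_\Omega\xi\cdot Dv\ge0.\tag{5.2}$$

*Proof* The field $\xi$ is continuous, compactly supported in $\Omega$ and in $H^1$. Hence $\langle v,\operatorname{div}\xi\rangle=-\int\xi\cdot Dv$. We have $|\xi|\le1$, so $\mathcal G\ge0$. Also $Du=\nabla\Phi\,|Du|$, and $\xi=\nabla\Phi$ on the support of $Du$. Thus $\int\xi\cdot Du=J(u)$. Expanding $\|v-f\|_2^2$ about $u$ gives (5.2), which shows that $u$ is the minimizer. □

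The next lemma says that a spline with small $\mathcal G$ has a slowly bending profile.

**Lemma 7** *Let $2h\le b$ and $v\in\mathcal S_h$. On $I=(-2b,2b)$ define*

$$V(s)=\frac1{4b}\int_{-2b}^{2b}v(x_0+s\nu+t\mathbf t)\,dt.$$

*Then, with $C$ depending only on $b$,*

$$\|V-\phi\|_{L^2(I)}\le C\|v-u\|_2,\qquad\int_IW|V'|\,ds\le C\mathcal G(v),\tag{5.3}$$

$$|DV'|(I)\le\frac Ch\sqrt{\mathcal G(v)J(v)}.\tag{5.4}$$

*Proof* The first bound is Jensen's inequality. The integrand $|\nabla v|-\xi\cdot\nabla v$ of $\mathcal G(v)$ is nonnegative everywhere. On $\Sigma_{3b}$ we have $\xi=(1-W)\nu$, so there the integrand is at least $W|\nabla v|$. This gives the second bound.

On $\Sigma_{3b}$, wherever $\nabla v\neq0$, the integrand is also at least

$$|\nabla v|-|\partial_\nu v|\ge\frac{(\partial_{\mathbf t}v)^2}{2|\nabla v|}.$$

By the Cauchy–Schwarz inequality,

$$\int_{\Sigma_{3b}}|\partial_{\mathbf t}v|\le\sqrt{2\mathcal G(v)J(v)}.\tag{5.5}$$

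Since $v$ is continuous, the jump of $\nabla v$ across a mesh edge is normal to that edge. The unit normals are $(1,0)$, $(0,1)$ and $\mathbf t$, and each has $\mathbf t$-component at least $1/\sqrt2$. Thus the jump of $\nabla v$ is at most $\sqrt2$ times the jump of $\partial_{\mathbf t}v$ in absolute value.

Bound the latter jump by the sum of $|\partial_{\mathbf t}v|$ on the two adjacent triangles, and sum over the edges that meet $\Sigma_{2b}$. We obtain

$$4b\,|DV'|(I)\le|D\nabla v|(\Sigma_{2b})\le\frac Ch\int_{\Sigma_{3b}}|\partial_{\mathbf t}v|.$$

Together with (5.5), this proves (5.4). □

### 5.2 Staircases

**Theorem 2** *Let $2\le p\le\infty$ and $0<\alpha\le1$, with $\alpha\ge1/p$. There are $R_0,c,h_0>0$, depending only on $\lambda,\alpha,p$, such that the following hold with images satisfying $\|f\|_{\alpha,p}\le R_0$.*

*(i) If $\alpha<1$, there is a bounded image with $\|u_h-u_f\|_2\ge ch^\kappa$ for all $h\le h_0$.*

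*(ii) If $\alpha=1$, then for each $h\le h_0$ there is an image with $\|u_h-u_f\|_2\ge ch^{1/2}$. There is also one image with $\|u_h-u_f\|_2\ge ch^{1/2}|\log h|^{-3}$ for all $h\le h_0$.*

*Proof* Take $W=0$ and put $\gamma=\beta-1\in[0,1]$. Each profile below satisfies $|\phi(s)-\phi(s')|\le C|s-s'|^\gamma$. Since $\Phi$ is $1$-Lipschitz and $J(u)\le C$,

$$\omega_p(u,t)\le\omega_1(u,t)^{1/p}\,\omega_\infty(u,t)^{1/p'}\le Ct^{1/p+\gamma/p'}=Ct^\alpha.$$

As $\operatorname{div}\xi_0$ is smooth, $f$ is bounded and $\|f\|_{\alpha,p}\le R_0$. Let $V$ be the averaged profile of $u_h$. Theorem 1 and (5.2) give $\mathcal G(u_h)\le Ch^{2\kappa}$. Hence (5.4) and (2.5) give

$$|DV'|(I)\le Ch^{\kappa-1}.$$

Suppose that $[-b,b]$ contains $n$ disjoint intervals $I_i=(s_i,s_i+\epsilon)$ on each of which

$$\phi(s)=\text{const}+H\phi_*\big((s-s_i)/\epsilon\big).$$

Here $H>0$, and $\phi_*$ is a fixed function on $(0,1)$ that is not affine. The $L^2(I_i)$ distance from $\phi$ to the affine functions is then $c_*H\sqrt\epsilon$, with $c_*>0$. On $I_i$, the function $V$ differs from its affine interpolant by at most $\epsilon|DV'|(I_i)$. Therefore

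$$c_*H\sqrt\epsilon\le\|V-\phi\|_{L^2(I_i)}+\epsilon^{3/2}|DV'|(I_i).$$

Sum over $i$, and use the Cauchy–Schwarz inequality and (5.3). This gives

$$c_0\,nH\le\sqrt{n/\epsilon}\;\|u_h-u_f\|_2+\epsilon h^{\kappa-1}\tag{5.6}$$

for a constant $c_0>0$.

We apply (5.6) to three profiles, each with $H=1/n$ and $n=(b/\epsilon)^\gamma$.

- If $\gamma=0$, let $\phi=\mathbb 1_{(0,\infty)}$. Use the single interval $(-\epsilon/2,\epsilon/2)$, with any $\epsilon\le b$.
- If $0<\gamma<1$, let $\phi$ be the Cantor function on $[0,b]$ obtained by repeatedly keeping the two end intervals of relative length $2^{-1/\gamma}$. It is Hölder continuous with exponent $\gamma$. Use the $2^k$ intervals of generation $k$, so that $\epsilon=b\,2^{-k/\gamma}$.
- If $\gamma=1$, let $\phi_*(s)=(2s-1)_+$. Let $\phi$ be the continuous function made of $n$ consecutive copies of $\phi_*$ on $[0,b]$, with $\epsilon=b/n$. Its Lipschitz constant is $2/b$ for every $n$.

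In each case, for small $h$, there is an admissible $\epsilon$ with $c\,h^{1-\kappa}\le\epsilon\le\frac12c_0h^{1-\kappa}$. Then (5.6) gives

$$\|u_h-u_f\|_2\ge c\,\epsilon^{(1+\gamma)/2}\ge c\,h^{(1-\kappa)\beta/2}=c\,h^\kappa.$$

The first two profiles do not depend on $h$. This proves (i) and the first part of (ii).

For the last assertion, divide $[0,b]$ into intervals of lengths $b\,l_k$, where $l_k=1/(k(k+1))$ and $k\ge1$. Fill the $k$-th interval with $n=2^k$ copies of $(2s-1)_+$, taking $H=l_k2^{-k}$ and $\epsilon=bH$. The resulting continuous profile again has Lipschitz constant $2/b$, and (5.6) becomes

$$c_0l_k\le2^k(b\,l_k)^{-1/2}\|u_h-u_f\|_2+b\,l_k2^{-k}h^{-1/2}.$$

Take the least $k$ with $b\,2^{-k}h^{-1/2}\le c_0/2$. Then $\|u_h-u_f\|_2\ge c\,l_k^{3/2}2^{-k}\ge ch^{1/2}|\log h|^{-3}$. □

### 5.3 An edge in a narrow well

For $\alpha<1/p$, the minimizer in our example is an indicator function, and the roughness is placed in $W$. The true edge lies in a narrow well of $W$ between two barriers. A spline pays less by moving its edge past a barrier than by fitting the edge into the well.

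**Theorem 3** *Let $2\le p<\infty$ and $0<\alpha<1/p$. There are $R_0,c,h_0>0$, depending only on $\lambda,\alpha,p$, such that for each $h\le h_0$ some image with $\|f\|_{\alpha,p}\le R_0$ satisfies*

$$\|u_h-u_f\|_2\ge ch^\kappa.\tag{5.7}$$

*There is also one such image for which (5.7) holds along a sequence $h\to0$.*

*Proof* Here $1/2<\beta<1$. Take $\phi=\mathbb 1_{(0,\infty)}$. Let $\theta\in(0,1)$ be a parameter, to be fixed at the end. The constants $C$ below do not depend on $\theta$.

*Step 1: the image.* To a mesh size $h$ we associate

$$\epsilon=h^{2/(2+\beta)},\qquad\delta=\epsilon^\beta=h^{2\kappa},\qquad\ell=\theta\delta.$$

Note that $h^2=\epsilon^2\delta$. Since $\beta<1$, we have $3h\le3\epsilon\le\ell\le b/7$ for all $h\le h_0(\theta)$.

Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. Put

$$W_h(s)=\delta\big(\chi(s/\ell)-\chi(s/\epsilon)\big).$$

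Then $0\le W_h\le\delta$. This function equals $\delta$ for $2\epsilon\le|s|\le\ell$, and it vanishes unless $\epsilon<|s|<2\ell$.

Take any finite or infinite sequence of mesh sizes $h_k\le h_0(\theta)$ with $7\ell_{k+1}\le\epsilon_k$, and set $W=\sum_kW_{h_k}$. The summands have disjoint supports, and $\|W_{h_k}'\|_2\le C\epsilon_k^{\beta-1/2}$ is summable. Since $W(0)=0$, the function $W$ is admissible in (5.1). We shall prove (5.7) for every $h=h_k$, which gives both assertions.

With $g_t=\operatorname{div}(\chi(\Phi/t)\nabla\Phi)$, the image is

$$f=u-\lambda\operatorname{div}\xi_0+\lambda\sum_k\delta_k\,(g_{\ell_k}-g_{\epsilon_k}).$$

The function $g_t$ is supported on a set of area at most $Ct$, and $|g_t|+t|\nabla g_t|\le C/t$. For $t\in\{\epsilon_k,\ell_k\}$ we have $\delta_k\le t^\beta$. Therefore

$$\|\delta_kg_t\|_p\le Ct^\alpha,\qquad\omega_p(\delta_kg_t,r)\le Ct^\alpha\min(1,r/t).$$

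The scales $\ell_1,\epsilon_1,\ell_2,\dots$ decrease by a factor of at least $3$ at each step, and $0<\alpha<1$. Hence these moduli sum to at most $Cr^\alpha$. Since also $\omega_p(u,r)\le C\min(1,r^{1/p})$, we obtain $\|f\|_{\alpha,p}\le R_0$. The bound $R_0$ depends neither on $\theta$ nor on the sequence.

*Step 2: a displaced edge has low energy.* Fix $h=h_k$ and drop the index. Let $w=\mathbb 1_{\{\Phi>4\ell\}}$ and $v=P_hw_\ell$. Then $0\le v\le1$, with $v=0$ where $\Phi\le2\ell$ and $v=1$ where $\Phi\ge6\ell$. Consequently,

$$\|v-u\|_2^2\le\|v-u\|_1\le C\ell.$$

The length of the parallel curve $\{\Phi=4\ell\}$ is $J(w)\le J(u)+C\ell$. By Lemma 5, $J(v)\le J(u)+C(\ell+h^2/\ell^2)$. Since $W=0$ on $[2\ell,6\ell]$,

$$\mathcal G(v)=J(v)-\int_\Omega\xi_0\cdot\nabla v=J(v)-J(u)+\langle v-u,\operatorname{div}\xi_0\rangle\le C\Big(\ell+\frac{h^2}{\ell^2}\Big).$$

By (5.2) and Lemma 4,

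$$\mathcal G(u_h)\le E(u_h)-E(u)\le C\Big(\theta\delta+\frac{h^2}{\ell^2}+h^\beta\Big).$$

Now $h^2/\ell^2=\theta^{-2}\epsilon^{2-2\beta}\delta$ and $h^\beta=\delta^{1+\beta/2}$, and both are $o(\delta)$. After decreasing $h_0(\theta)$, we have

$$\mathcal G(u_h)\le C\theta\delta.\tag{5.8}$$

*Step 3: the discrete edge is displaced.* Let $V$ be the averaged profile of $u_h$. From (5.3), (5.4), (5.8) and $h^2=\epsilon^2\delta$, we get

$$\int_{2\epsilon\le|s|\le\ell}|V'|\,ds\le C\theta,\qquad\epsilon\,|DV'|(I)\le C\sqrt\theta.$$

Almost everywhere on $I$, we have $|V'|\le|DV'|(I)+\epsilon^{-1}\int_{2\epsilon}^{3\epsilon}|V'|$. Integrating this over $|s|\le2\epsilon$ and adding the first bound gives

$$\int_{-\ell}^{\ell}|V'|\,ds\le C\sqrt\theta.$$

We now fix $\theta$ so that the right side is at most $1/2$. Then $|V(s)-V(-s)|\le1/2$ for $0<s<\ell$, whereas $\phi(s)-\phi(-s)=1$. Hence

$$\|V-\phi\|_{L^2(-\ell,\ell)}^2\ge\frac\ell8=\frac\theta8\,h^{2\kappa},$$

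and (5.7) follows from (5.3). □

### 5.4 The exact rate

Theorems 1, 2 and 3 together give the following.

**Corollary 1** *Let $\lambda>0$, $0<\alpha\le1$ and $2\le p\le\infty$, and let $\kappa$ be given by (1.2). There is $R_0$ such that, for every $R\ge R_0$ and all sufficiently small $h$,*

$$c\,h^\kappa\le\sup_{\|f\|_{\alpha,p}\le R}\|u_h-u_f\|_2\le C\,h^\kappa.$$

*The worst energy error $E(u_h)-E(u_f)$ over the same ball has exact order $h^{2\kappa}$.*

**Remark 1** Sections 4 and 5 use only two facts about $u_h\in\mathcal S_h$, namely (3.3) and the bound $J(u_h)\le C$. Both hold for the minimizer of $E$ itself over $\mathcal S_h$. All three theorems therefore apply to the conforming finite element method on this mesh. In particular, replacing the quadrature in (2.4) by exact integration does not improve the exponent.

**Remark 2** The journal version [11] assumes in addition that $f$ is bounded. For bounded $f$, the proof of Theorem 1 works with $\alpha=0$, $p=\infty$, $\beta=1$ and any finite $q>2$, and it gives the exponent $1/3$. When $p<\infty$, the step image in Theorem 2 is bounded, lies in $\mathrm{Lip}(\alpha,L^p)$ for every $\alpha\le1/p$, and attains that exponent. Thus the exact exponent on sufficiently large balls of $L^\infty\cap\mathrm{Lip}(\alpha,L^p)$ is $\max(1/3,\kappa)$. The slower rates of Theorem 3 occur only when no uniform bound is imposed on the images.

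## References

1. L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press (2000).
2. S. Bartels, Total variation minimization with finite elements: convergence and iterative solution, *SIAM J. Numer. Anal.* **50** (2012), 1162–1180.
3. S. Bartels and A. Kaltenbach, Error estimates for total-variation regularized minimization problems with singular dual solutions, arXiv:2201.04055 (2022).
4. S. Bartels, R. H. Nochetto, and A. J. Salgado, Discrete total variation flows without regularization, *SIAM J. Numer. Anal.* **52** (2014), 363–385.
5. Ph. Bénilan and M. G. Crandall, Completely accretive operators, in *Semigroup Theory and Evolution Equations*, Dekker (1991), 41–75.
6. K. Bredies, J. A. Iglesias, and G. Mercier, Boundedness and unboundedness in total variation regularization, *Appl. Math. Optim.* **88** (2023).
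7. C. Caillaud and A. Chambolle, Error estimates for finite differences approximations of the total variation, *IMA J. Numer. Anal.* **43** (2023), 692–736.
8. A. Chambolle and T. Pock, Crouzeix–Raviart approximation of the total variation on simplicial meshes, *J. Math. Imaging Vision* **62** (2020), 872–899.
9. O. Domínguez and M. Milman, Quantitative Γ-convergence: a variational extrapolation framework, arXiv:2610.06645 (2026).
10. M.-J. Lai and L. Matamba Messi, A new projected gradient algorithm for total variation based image denoising, manuscript (2011).
11. M.-J. Lai and L. Matamba Messi, Piecewise linear approximation of the continuous Rudin–Osher–Fatemi model for image denoising, *SIAM J. Numer. Anal.* **50** (2012), 2446–2466.
12. J. Moser, A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations, *Comm. Pure Appl. Math.* **13** (1960), 457–468.
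13. L. I. Rudin, S. Osher, and E. Fatemi, Nonlinear total variation based noise removal algorithms, *Physica D* **60** (1992), 259–268.
14. J. Wang and B. J. Lucier, Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing, *SIAM J. Numer. Anal.* **49** (2011), 845–868.
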